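# Algorithm Choice, Price Matching and an Anti-Folk Theorem for Any Number of Sellers

Claude

*Autonomous unpublished manuscript*

Simulations show that a single learning seller surrounded by rule-based repricers charges close to the monopoly price. We ask whether competing sellers put themselves in that position. In a repeated game, $n$ symmetric sellers switch, publicly and one at a time, between pricing freely and using a rule that instantly matches the lowest free price. The price grid starts at the Bertrand price, and our assumptions cover identical products, logit demand and linear demand. Consider any subgame-perfect equilibrium in which users of the same tool have equal continuation payoffs. Even when the rule can be dropped at every review, profits close at least a fraction $1-(1-\delta)n\ln n/\delta$ of the gap between Bertrand and monopoly, where $\delta$ is the discount factor. We find the worst such payoff exactly.

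We then characterize all subgame-perfect payoffs when adoption binds until a common random date. Let $\rho$ be the expected discount factor to that date and $H_n$ the $n$th harmonic number. If $\rho<1/(nH_n)$, all equilibrium payoffs converge to monopoly as periods shorten. If sellers can withdraw their products, we determine the whole limit set for all but at most one value of $\rho$. With identical products it jumps at this threshold from the monopoly point to every feasible payoff.

**Keywords:** Algorithmic pricing, rule-based pricing, tacit collusion, repeated games, equilibrium selection.

## 1 Introduction

An online seller can set prices with a learning algorithm, or hand them to a repricer that follows the lowest competing price. Wang, Huang, Singh and Srinivasan (2023) compare these two options. In their experiments, a seller facing a Q-learner earns more with the rule than with a second Q-learner, and prices are highest when one seller learns and all others follow. They prove a version of the profit comparison for two sellers and two prices, and they single out markets with one learner as a concern for policy.

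Whether that concern is justified depends on how such markets arise. With ten sellers, nine must give up control of their prices. The first adopter may gain nothing, because the others can go on competing. Repeated games normally retain a competitive equilibrium, and the difficulty of coordinating away from it is a main reason to expect markets with many sellers to be safe.

Our research question is whether competition survives as an equilibrium once the rule is available. We let sellers choose their tools inside the repeated pricing game. Choices are public and made one at a time. A seller who does not use the rule may use any strategy. The baseline market is symmetric, its lowest admissible price is the Bertrand price, and the rule reacts within the period. We proceed in three steps.

First, we let sellers drop the rule at any review. We consider equilibria with *equal treatment*, in which sellers using the same tool have the same continuation payoff. These include anonymous trigger strategies and price wars. In the three standard demand models they also include every Markov perfect equilibrium with nonrandom prices. Without the rule, permanent Bertrand pricing is such an equilibrium. With it, all such equilibria give patient sellers nearly the monopoly profit (Theorem 1). The bound carries over to sellers who run a common learning algorithm, however the learners behave against each other.

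Second, we remove the restriction on equilibria and let adoption bind until a common random date. If the expected discount factor to that date is below $1/(nH_n)$, monopoly is the only limit payoff as periods shorten. When sellers can withdraw their products, a single inequality describes the entire limit set. For identical products, the full folk theorem returns immediately above the threshold (Theorem 2).

Third, we take adoption to be permanent and relax the baseline. Patient sellers still collude in every equilibrium under asymmetric logit demand, provided they agree on the best common price level. They also do so under linear demand when the rule reacts one period late (Theorem 3).

The mechanism has two parts. The last seller who prices freely sets everyone's price, so it chooses the monopoly price. And a seller who follows the lowest price never earns less than the average of those it follows. Hence any profit that the free sellers can secure by adopting also accrues to the earlier adopters, and the guarantee passes backward to the first one.

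Section 2 reviews related work and Section 3 sets out the model. Sections 4 and 5 contain the two main theorems, Section 6 treats alternative settings, and Section 7 concludes. Proofs are in the appendices.

## 2 Relevant Literature

This paper belongs to the literature on whether algorithms make collusion unavoidable. Salcedo (2015) obtains such a result for a duopoly in which algorithms can be decoded and revisions are rare. Lamba and Zhuk (2022) study Markov perfect equilibria of a duopoly with fast, asynchronously revised algorithms. Both sellers earn more than the competitive profit, and at least one earns approximately its monopoly share or more. Their observation that a seller can switch to tit-for-tat and wait for its rival to raise the price is the two-seller antecedent of our induction. Levine (2024) also breaks the folk theorem with observable long-term commitments.

Those papers allow larger menus of algorithms than our baseline, which takes its two options from Wang et al. (2023). With that menu we obtain monopoly profit for every seller and any number of sellers, along with the exact commitment needed. We know of no earlier result of either kind.

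A second strand shows how high prices can be sustained or learned. It includes price-matching guarantees (Salop, 1986; Doyle, 1988), faster repricing with commitment (Brown and MacKay, 2023, 2025), and Q-learning (Calvano et al., 2020). Hillenbrand et al. (2026) find that offering a ready-made tit-for-tat repricer raises prices in experimental duopolies. Section 7 explains why an ordinary price-matching guarantee would not give our result.

Our proofs borrow from game theory. Lagunoff and Matsui (1997) show that asynchronous moves select the best outcome in pure coordination games, and Theorem 1 adapts their argument. Gale (1995) uses induction on the number of players who have not yet made an irreversible move. Price competition is not a pure coordination game, and asynchronous moves alone generally leave the folk theorem intact (Yoon, 2001). The additional ingredient is that a rule user cannot fall behind, an idea related to the unbeatable imitation of Duersch et al. (2014). The converse in Theorem 2 rewards punishers, as in Fudenberg and Maskin (1986).

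## 3 Competition With a Choice of Algorithms

### 3.1 The Market

There are $n\ge2$ sellers and a finite price grid. Seller $i$ earns $u_i(p)=u(p_i;p_{-i})\ge0$ per period, where $u$ is symmetric in the rivals' prices. Write $\bar u(p)$ for the average profit of the $n$ sellers, and $U(y)$ for each seller's profit when all charge $y$.

**Assumption 1.**

(a) $u_i$ is nondecreasing in the rivals' prices.

(b) It is a one-period Nash equilibrium for all sellers to charge the lowest grid price $p^N$. Let $v=U(p^N)$.

(c) $\bar u$ is maximized at a common price $p^M$. We normalize $U(p^M)=1>v$.

(d) At every price vector, a seller with the lowest price earns at least $\bar u$.

We use three standard markets.

- *Identical products.* The lowest-priced sellers share demand equally, and $p^N$ is marginal cost.
- *Logit demand.* Here $u_i=(p_i-c)e_i/(1+\sum_je_j)$, with $e_i=\exp((a-p_i)/\mu)$.
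- *Linear demand.* Here $u_i=p_i\big(1-p_i+\frac b{n-1}\sum_{j\ne i}p_j\big)$, with $0<b<1$. If necessary, a constant is added to make profits nonnegative.

**Lemma 1.** *After rescaling, all three markets satisfy Assumption 1 on any grid that starts at the Bertrand price and contains a more profitable common price.*

The proof is in Appendix A. We say that sellers *can withdraw* if the grid has a highest price $\infty$ that always earns zero. The first two markets admit this option.

### 3.2 The Algorithms

Each seller uses one of two tools. A *free* seller chooses its own price. A *rule user* charges the lowest price posted by a free seller in the current period, less $d\ge0$ grid steps, but never less than $p^N$. If nobody is free, all charge $p^N$.

The cases $d=0$ and $d=1$ correspond to the matching and undercutting rules of Wang et al. (2023). As in their counterfactuals, the rule refers to sellers who do not use it. Their simulated rule has a one-period lag, although they report that commercial repricers react within minutes. We return to the lag in Section 6. Unless stated otherwise, $d=0$.

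### 3.3 Competition

All sellers start free. Each period has three stages.

1. *Review.* One seller is drawn uniformly at random. If it is free, it may adopt the rule. If it is a rule user, it may quit in the *at-will* regime but not in the *lock-in* regime.
2. *Pricing.* A public random signal is drawn. The free sellers post prices simultaneously, the rule responds, and profits accrue.
3. *Release.* With probability $\eta\in[0,1)$, independently of everything else, all sellers become free.

All moves are public. Payoffs are discounted averages with factor $\delta\in(0,1)$. *Equilibrium* means subgame-perfect equilibrium, with mixing allowed. Define
$$\beta=\delta(1-\eta),\qquad \rho=\frac{\delta\eta}{1-\beta},\qquad\text{so that}\quad 1-\rho=\frac{1-\delta}{1-\beta}.$$
Thus $\rho$ is the expected discount factor to the period after the next release. With $\eta=0$, the at-will regime involves no commitment beyond a seller's next review, while the lock-in regime makes adoption permanent.

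Our profit bounds imply bounds on prices. Let $\gamma$ be the smallest positive value of $1-\bar u(p)$. If every seller earns at least $1-\varepsilon$, then prices maximize industry profit in all but a discounted fraction $\varepsilon/\gamma$ of periods.

## 4 Environment 1: Equal Treatment Without Commitment

### 4.1 Prices and Profits

An equilibrium has *equal treatment* if, after every history ending at the start of a period or of a pricing stage, sellers using the same tool have the same continuation payoff.

This holds by symmetry when all sellers use one strategy that depends only on their current tool and on each past period's events with the names erased. Such strategies may have unbounded memory and may answer adoption with a price war.

**Lemma 2.** *Under Assumption 1, in any equal-treatment equilibrium and for any $d\ge0$, rule users have at least the continuation payoff of free sellers at the start of every pricing stage.*

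The reason is that two sellers cannot exchange roles without first using the same tool. Lemma 2 prevents quitting from hurting those who stay: a seller quits only if doing so pays, and everyone else then does at least as well as the quitter.

Let $\lambda$ be the highest one-period profit of a sole free seller. If $d=0$, then $\lambda=1$.

**Theorem 1.** *Suppose Assumption 1 holds. In either regime, for any $d\ge0$, every equal-treatment equilibrium gives every seller at least*
$$v+(\lambda-v)\,\Theta,\qquad \Theta=\prod_{k=2}^{n-1}\frac{\beta k}{\beta k+(1-\beta)n}\ \ge\ 1-\frac{1-\beta}{\beta}\,n\ln n. \tag{1}$$
*For $d=0$, some equal-treatment equilibrium attains this bound.*

The proofs are in Appendix B. For $d=0$ and $\eta=0$, $\Theta$ is the expected discount factor to the first review by which $n-1$ different sellers have been drawn. So the only profit that competition can remove is the profit lost while sellers wait for their turn to adopt. With $\delta=0.998$ and $\eta=0$, five sellers close more than 98% of the gap between Bertrand and monopoly, and twenty sellers close more than 90%. Two sellers close all of it at every discount factor.

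Call an equilibrium *Markov* if behavior depends only on the set of free sellers and, at a review, on who is drawn.

**Corollary 1.** *In the three markets of Lemma 1 with $d=0$, every Markov equilibrium with nonrandom prices has equal treatment and satisfies (1). Tool choices may be mixed and asymmetric.*

### 4.2 Learning Sellers

Suppose now that a period is a season, during which each free seller runs a fresh copy of one learning algorithm. Managers choose only the tool. With $k$ learners, each learner has expected average profit $L_k$ and each rule user has $R_k$. Assumption 1(d) gives $R_k\ge L_k$.

**Corollary 2.** *If $R_k\ge L_k$ for $1\le k<n$, every equal-treatment equilibrium of the managers' game gives each seller at least $v_0+(L_1-v_0)\Theta$, where $v_0=\min_kL_k$.*

A sole learner faces a finite-armed bandit, because its profit depends only on its own current price. If the algorithm solves that problem, $L_1$ approaches $\lambda$ as seasons lengthen. Nothing is required of its behavior against other learners. In particular, adoption need not be profitable in the short run.

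## 5 Environment 2: All Equilibria Under Lock-In

Without equal treatment, the free sellers might keep prices low to discourage adoption and be compensated later at the adopters' expense. We now determine exactly when this works under lock-in.

Let $X$ be the convex hull of the one-period profit vectors. For $z\in[v,1]$, let $X(z)=\{x\in X: x_i\ge z\text{ for all }i\}$. For $1\le k<n$, define
$$r_k(z)=\max_{x\in X(z)}\frac{x_1+\dots+x_k}{k},\qquad 
\Phi(z)=\rho\sum_{k=1}^{n-1}\big(r_k(z)-z\big)-(1-\rho)(1-z).$$
The first term of $\Phi$ is the compensation available after release, summed over the steps from one free seller to $n$. The second is the profit that must be destroyed before release to hold an adopter to $z$.

**Lemma 3.** *Under Assumption 1 and lock-in, the infimum $z$ of sellers' equilibrium payoffs lies in $[v,1]$ and satisfies $\Phi(z)\ge-n(n-1)(1-\beta)$.*

**Lemma 4.** *Suppose in addition that sellers can withdraw. Fix $\rho$ and $z\in(v,1)$ with $\Phi(z)>0$. Every $x\in X(z)$ is an equilibrium payoff for all $\delta$ close enough to one, and nobody adopts on the equilibrium path.*

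Letting $\delta\to1$ with $\rho$ fixed shortens the period while preserving the weight of the commitment. Write $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 2.** *Suppose Assumption 1 holds, $d=0$, and the regime is lock-in.*

*(a) If $\rho\,nH_n<1$, every equilibrium gives every seller at least*
$$1-\frac{n(n-1)(1-\beta)}{1-\rho\,nH_n}.$$

*(b) Suppose sellers can withdraw. Fix $\rho$ and let $\delta\to1$. If $\Phi<0$ throughout $[v,1)$, or $\Phi>0$ somewhere on it, the set of equilibrium payoffs converges in Hausdorff distance to*
$$X(z^*),\qquad z^*=\min\{z\in[v,1]:\Phi(z)\ge0\}.$$
*These two cases cover all but at most one value of $\rho$.*

*(c) Suppose sellers can withdraw and $\rho\,nH_n>1$. With identical products, the limit set is all of $X$, including zero profit. With logit demand, $z^*<1$ whenever the grid contains the unconstrained monopoly price and a price sufficiently close below it.*

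The proofs are in Appendix C. Part (b) is a folk theorem with the minmax payoff replaced by $z^*$. When $z^*=1$, the limit set is the monopoly point alone.

The harmonic number has a simple source. If no seller can be pushed more than $D$ below its monopoly share, then $k$ punishers can be put at most $nD/k$ ahead of an adopter. These advantages add up over $k$.

Part (c) shows that the threshold cannot be improved, and that equal treatment cannot be dropped from Theorem 1. Excluding every low-price equilibrium requires long commitments. With short commitments and patient sellers, low prices require a scheme that discriminates among sellers who use the same tool.

## 6 Alternative Settings

Throughout this section adoption is permanent. The proofs are in Appendix D.

### 6.1 Asymmetric Sellers and Slower Rules

As in the five-seller counterfactuals of Wang et al. (2023), give each seller its own grid, indexed by a common finite set of levels $\ell$. The rule matches the lowest level of a free seller, and uses the bottom level if nobody is free. Sellers *agree on level $q$* if $q$ uniquely maximizes $u_i(\ell,\dots,\ell)$ for every $i$.

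**Theorem 3.** *With permanent adoption, the discounted fraction of periods in which all sellers are at level $q$ tends to one as $\delta\to1$, uniformly over the stated equilibria, in each of these cases.*

*(a) All equilibria under logit demand with arbitrary qualities $a_i$ and costs $c_i$. Prices are $p_i^0+\ell_i>c_i$, and sellers agree on the grid level $q$ over the real interval spanned by the levels.*

*(b) Markov equilibria with nonrandom prices, under any profit functions that are strictly increasing in rivals' levels, when sellers agree on $q$.*

*(c) All equilibria under symmetric linear demand when the rule matches the lowest previous-period price among the currently free sellers. The grid starts at the Bertrand price and contains the monopoly price $q=1/(2-2b)$.*

Agreement holds in (a) if levels are markups and the grid contains the joint-monopoly markup, because profits at a common markup are proportional across sellers. It also holds for arbitrary price gaps if every seller's profit rises with the common level up to the top of the grid.

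### 6.2 Different Rule-Based Algorithms

Suppose a free seller may commit permanently to any algorithm on a larger menu that includes the matching rule. The algorithms may interact in any way, subject to two conditions. Matchers always have the lowest price in the market, and play is as in Section 3 while no other algorithm is in use.

**Proposition 1.** *With identical products or symmetric logit demand as in Lemma 1, the seller drawn first earns at least $\delta^{n(n-1)}$ in every equilibrium of the enlarged game.*

A larger menu therefore cannot restore the Bertrand outcome among patient sellers. We do not claim that it preserves monopoly profit for all of them.

## 7 Discussion and Conclusion

Wang et al. (2023) identified a market structure that produces high prices. We have shown that, under the conditions of Theorems 1 and 2(a), the option to create that structure already forces profits close to monopoly, for any fixed number of sufficiently patient sellers. The bounds rest on the option to adopt, so they apply whether or not adoption is observed.

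The model suggests two interventions. A platform could withhold the rule from at least two sellers. Or it could let the rule only lower a price that the seller has posted itself, as a price-matching guarantee does. In either case, if everyone who posts a price always posts $p^N$, no unilateral deviation changes a rival's price. Bertrand pricing is then an equilibrium again, by Assumption 1(b). The feature that eliminates competition here is the repricer's willingness to follow the last free seller upward.

Our results rely on public tool choices made one at a time. They do not cover hidden adoption or sellers who disagree on the best common price level. Both are natural next questions.

## A The Standard Markets (Proof of Lemma 1)

Parts (a) and (b) of Assumption 1 are immediate in all three markets. So are (c) and (d) for identical products.

**Logit demand.** The Bertrand markup is $\mu/(1-s)>\mu$, where $s$ is a seller's share. Hence $(p_i-c)e_i$ decreases along the grid. All profits have the same denominator, so the lowest price earns the most, which gives (d). For (c),
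$$\bar u(p)=\frac{\sum_i(p_i-c)e_i}{\sum_i(1+ne_i)}\le\max_i\frac{(p_i-c)e_i}{1+ne_i}=\max_iU(p_i).$$
A withdrawn seller has $e_i=0$ and numerator zero.

**Linear demand.** Put $b'=b/(n-1)$. Let $\bar p$ and $s^2$ be the mean and variance of the $n$ prices. Before normalization, $u_i=p_i(1+nb'\bar p-(1+b')p_i)$, so
$$\bar u=\bar p-(1-b)\bar p^2-(1+b')s^2\le\frac1n\sum_iU(p_i). \tag{A.1}$$
This gives (c). A seller with the lowest price $y$ earns
$$\bar u+(\bar p-y)\big[(1-b)\bar p+(1+b')y-1\big]+(1+b')s^2.$$
The bracket is nonnegative because $\bar p\ge y\ge p^N=1/(2-b)$. This gives (d). ∎

We often use the following consequence of symmetry and (d). If $S$ is nonempty and all sellers outside $S$ charge the lowest price, then
$$u_j\ \ge\ \bar u\ \ge\ \frac1{|S|}\sum_{i\in S}u_i\qquad(j\notin S). \tag{A.2}$$

## B Equal-Treatment Equilibria

### B.1 Rule Users Do Not Fall Behind (Proof of Lemma 2)

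Let $V_i$ denote a continuation payoff. Let $g$ be the infimum of $V_j-V_i$ over starts of pricing stages at which $j$ uses the rule and $i$ is free. It is finite because profits are bounded.

Fix such a history, with free set $S$. By equal treatment, the gap equals $V_j-|S|^{-1}\sum_{i\in S}V_i$. The current period contributes a nonnegative amount to this gap, by (A.2).

If a release follows, all continuation payoffs are equal. Otherwise at most one seller changes tools before the next pricing stage. For each $i\in S$, either $i$ and $j$ then use the same tool and their gap is zero, or both have kept their tools and their gap is at least $g$. Hence $g\ge\beta\min\{g,0\}$, which forces $g\ge0$. ∎

### B.2 The Worst Equilibrium (Proof of Theorem 1)

For $1\le k<n$, let $w_k$ be the infimum of a free seller's payoff at starts of pricing stages with $k$ free sellers. By Lemma 2, it bounds every seller's payoff there. Let $w$ be the infimum of payoffs at starts of periods with everyone free.

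**Step 1: Reviews.** Suppose $k$ sellers are free. Consider any action that the drawn seller takes with positive probability.

- *It is free and $k\ge2$.* If it adopts, everyone gets at least $w_{k-1}$. If it stays, its payoff is at least what adoption would give it, hence at least $w_{k-1}$. Everyone else gets at least as much, by equal treatment and Lemma 2.
- *It is a rule user and $k\ge1$.* If it stays, everyone gets at least $w_k$. If it quits, its payoff is at least what staying would give it, hence at least $w_k$. It is now free, so everyone gets at least as much.
- *It is the sole free seller.* If it stays, everyone gets at least $w_1$. If it adopts, its own payoff is at least $w_1$ by optimality. All sellers then use the same tool and share that payoff.

At the start of a period, every payoff is therefore at least $w_1$ if $k=1$, at least $\frac kn w_{k-1}+(1-\frac kn)w_k$ if $1<k<n$, and at least $w_{n-1}$ if $k=n$.

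**Step 2: Pricing.** A free seller can earn at least $v$ in the current period by posting $p^N$. A sole free seller can earn $\lambda$. Step 1 applies after deviations too, so
$$\begin{aligned}
w_1&\ge(1-\delta)\lambda+\delta\eta w+\beta w_1,\\
w_k&\ge(1-\delta)v+\delta\eta w+\beta\left[\tfrac kn w_{k-1}+(1-\tfrac kn)w_k\right]\qquad(1<k<n),\\
w&\ge w_{n-1}.
\end{aligned}\tag{B.1}$$
Put $\kappa=(1-\rho)v+\rho w$ and $\theta_k=\beta k/(\beta k+(1-\beta)n)$. The first two lines become
$$w_1-\kappa\ge(1-\rho)(\lambda-v),\qquad w_k-\kappa\ge\theta_k(w_{k-1}-\kappa).$$
Thus $w\ge\kappa+(1-\rho)(\lambda-v)\Theta$, which rearranges to $w\ge v+(\lambda-v)\Theta$. The estimate for $\Theta$ follows from $1-\theta_k\le(1-\beta)n/(\beta k)$ and $\sum_{k=2}^{n-1}1/k\le\ln n$.

**Step 3: Attainment for $d=0$.** Let free sellers post $p^N$ when $k\ge2$ and $p^M$ when $k=1$. Let a drawn free seller adopt exactly when $k\ge2$. Let a drawn rule user quit exactly when $k=0$ and quitting is allowed.

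All sellers always earn the same amount, and (B.1) holds with equality. The common payoff at a pricing stage with $k\ge1$ free sellers is $\kappa+(1-\rho)(1-v)\theta_2\cdots\theta_k$. It decreases in $k$, and the payoff at $k=0$ is at most that at $k=1$. So the tool choices are optimal.

Prices do not affect future play, and they are one-period best responses by Assumption 1(b) and (c). The one-shot deviation principle completes the proof. ∎

### B.3 Proofs of Corollaries 1 and 2

In a Markov equilibrium, prices form a one-period Nash equilibrium among the free sellers, given the rule's response. For Corollary 1 it suffices to show that every pure equilibrium of this kind gives all $n$ sellers the same profit.

This is clear if all prices are equal. Otherwise some free seller $j$ posts the lowest price $y$, and a free seller $i$ posts $y'>y$. Let $p'$ list the remaining prices. A move by $i$ to $y$ leaves $p'$ unchanged, so
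$$u(y';y,p')\ge u(y;y,p'). \tag{B.2}$$

With identical products the left side is zero. Then the price $y$ yields no profit, and everyone earns zero.

In the other two markets, (B.2) implies $u(y';y',p')>u(y;y',p')$. Under linear demand this is because the difference between the profits at $y'$ and $y$ is strictly increasing in a rival's price. Under logit demand both profits are positive by (B.2), and their ratio is strictly increasing in a rival's price. A move by $j$ to $y'$ can only raise $p'$, so it is strictly profitable. This contradiction proves Corollary 1.

For Corollary 2, the proof of Lemma 2 applies with $R_k\ge L_k$ in place of (A.2). Step 1 is unchanged. Step 2 holds with $L_1$ and $v_0$ in place of $\lambda$ and $v$, and requires no price deviation. ∎

## C All Equilibria Under Lock-In

### C.1 The Lower Bound (Proof of Lemma 3)

A seller can stay free and always post $p^N$, so $z\ge v$. Assumption 1(c) gives $z\le1$. After a release the game restarts, so its continuation payoff vector lies in $X(z)$.

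Let $B_k\in[0,1]$ be the infimum of any seller's payoff, over all equilibria and all starts of pricing stages with $k$ free sellers. Fix such a history, with free set $S$.

**A sole free seller** can decline to adopt and post $p^M$ until the release, and then return to its equilibrium strategy. It gets at least $1-\rho+\rho z$.

**A free seller when $k\ge2$** can plan to adopt when next drawn, and return to its equilibrium strategy as soon as anyone adopts or a release occurs. The wait $T$ until it is drawn has mean $n$. If no release occurs during that wait, an adoption leaves $k-1$ free sellers within $T$ periods. Profits are nonnegative, so its payoff is at least
$$B_{k-1}\,E[\beta^T]\ge B_{k-1}-n(1-\beta). \tag{C.1}$$

**A rule user** earns at least the average profit of $S$ in every period until the release. This follows from (A.2), because all sellers outside $S$ remain rule users. After the release, the average payoff of $S$ exceeds the rule user's by at most $r_k(z)-z$. Its total payoff is therefore at least the average payoff of $S$ minus $\rho(r_k(z)-z)$.

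Since $r_k(z)\ge1\ge z$, these bounds give
$$\begin{aligned}
B_1&\ge1-\rho+\rho z-\rho\big(r_1(z)-z\big),\\
B_k&\ge B_{k-1}-n(1-\beta)-\rho\big(r_k(z)-z\big)\qquad(1<k<n).
\end{aligned}$$
The first review leaves $n-1$ or $n$ sellers free, so (C.1) also gives $z\ge B_{n-1}-n(1-\beta)$. Adding the inequalities yields $\Phi(z)\ge-n(n-1)(1-\beta)$. ∎

### C.2 The Construction (Proof of Lemma 4)

Write $r_k=r_k(z)$.

**Rewards.** For each $S$ of size $k\in\{1,\dots,n-1\}$, there is a vector $y^S\in X(z)$ that gives $r_k$ to members of $S$ and exactly $z$ to the others.

To find it, take a lottery over price vectors that attains $r_k$. Symmetrize it within $S$ and within the complement of $S$. Then let the outsiders withdraw together, with the probability that reduces their payoff to $z$. Members of $S$ weakly gain, by Assumption 1(a), and they cannot exceed $r_k$, by its definition.

**Profits before release.** Since $\Phi(z)>0$ and $z>v$, we can choose $1=f_0>f_1>\dots>f_{n-1}$ such that
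$$v<f_{n-1}<z,\qquad(1-\rho)(f_{k-1}-f_k)<\rho(r_k-z).$$
For example, make the decrements proportional to $r_k-z$, with a sum slightly above $1-z$. Define
$$F_k=(1-\rho)f_k+\rho z,\qquad G_k=(1-\rho)f_k+\rho r_k.$$
These numbers do not depend on $\delta$, and
$$G_k>F_{k-1}\quad(1\le k<n),\qquad z>F_{n-1}. \tag{C.2}$$
Fix an integer $M>2n/(f_{n-1}-v)$.

**Strategies.** Nobody is ever told to adopt. The public signal implements all lotteries. There are three kinds of phase.

- *Open phase $O(y)$, for $y\in X(z)$.* All sellers are free and play a lottery with payoff $y$. Releases have no effect.
- *Locked phase $P(S)$, with $|S|=k$.* The free sellers all post $p^M$ or all post $p^N$, with probabilities giving mean profit $f_k$. A release starts $O(y^S)$.
- *Fallback phase.* At most one seller is free, and it posts $p^M$. Price deviations are ignored. A release starts $O(z,\dots,z)$.

Play starts in $O(x)$. An adoption that leaves a nonempty free set $S$ starts $P(S)$. An adoption or price deviation by a sole free seller immediately starts the fallback phase.

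A price deviation when at least two sellers are free triggers a *war*: $M$ periods at $p^N$, after which the phase resumes. Price deviations during a war are ignored. A change of phase cancels any current or pending war.

Outside a war, the payoffs at the start of a pricing stage in $P(S)$ are $G_k$ for free sellers and $F_k$ for rule users. A free seller in the fallback phase gets $F_0$. One-period profits lie in $[0,n]$, so a war changes payoffs by at most $Mn(1-\delta)$.

**Adoption does not pay.** In an open phase, adoption gives $F_{n-1}$, while staying free gives at least $z-Mn(1-\delta)$. In $P(S)$, adoption gives at most $F_{k-1}$, while staying free gives at least $G_k-Mn(1-\delta)$. By (C.2), staying free is better for $\delta$ near one. In the fallback phase, adoption only lowers profit before release from $1$ to $v$.

**Price deviations do not pay.** During a war, another free seller holds the rule at $p^N$, so Assumption 1(b) applies.

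Outside a war, with at least two free sellers, a deviation gains at most $n(1-\delta)$ and loses at least $(1-\delta)M\beta^M(f_{n-1}-v)$. The loss is larger once $\beta^M\ge1/2$. This holds eventually, because $\beta\to1$ when $\rho$ is fixed.

A sole free seller in $P(S)$ gets at least $G_1-(1-\delta)$ by conforming and at most $F_0$ by deviating, so (C.2) applies again. In the fallback phase, $p^M$ is its best price.

The one-shot deviation principle completes the proof. ∎

### C.3 Proof of Theorem 2

**(a)** The coordinates of any $x\in X$ sum to at most $n$, so $r_k(z)-z\le n(1-z)/k$. Since $1+nH_{n-1}=nH_n$,
$$\Phi(z)\le(\rho\,nH_n-1)(1-z). \tag{C.3}$$
Combining this with Lemma 3 gives the bound.

**(b)** Each $r_k$ is the value of a linear program whose constraints are affine in $z$. Hence $\Phi$ is continuous and concave on $[v,1]$. Also $X(1)=\{(1,\dots,1)\}$, so $\Phi(1)=0$. By Lemma 3, every limit point of equilibrium payoffs lies in $X(z^*)$.

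If $\Phi<0$ on $[v,1)$, then $z^*=1$. Convergence follows because a discounted stochastic game with finitely many states and actions has a stationary equilibrium (Fink, 1964).

If $\Phi>0$ somewhere, then $z^*<1$ and concavity makes $\Phi$ positive on $(z^*,1)$. Lemma 4 then supplies every $x\in X$ with $\min_ix_i>z^*$. These points are dense in the compact set $X(z^*)$, as mixing with $(1,\dots,1)$ shows. This gives Hausdorff convergence.

In the remaining case, $\Phi$ attains a maximum of zero on $[v,1)$. Since $\Phi(z)$ is strictly increasing in $\rho$ for each $z<1$, this happens for at most one $\rho$.

**(c)** With identical products, $X=\{x\ge0:\sum_ix_i\le n\}$. Thus (C.3) is an equality and $z^*=v=0$.

With logit demand, let $k$ sellers post $p^M-\Delta$ and the others post $p^M$. The others earn $1-\alpha_k$, where $\alpha_k$ is of exact order $\Delta$ because cross-price effects are positive. Total profit is $n-O(\Delta^2)$, by the monopolist's first-order conditions.

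Set $z=1-\min_k\alpha_k$, which exceeds $v$ for small $\Delta$. Play the profile above with probability $(1-z)/\alpha_k$ and the monopoly profile otherwise. This shows that $r_k(z)-z\ge(1-z)(n/k-O(\Delta))$. Hence
$$\Phi(z)\ge(1-z)\big(\rho\,nH_n-1-O(\Delta)\big)>0$$
for small $\Delta$. ∎

## D Alternative Settings

### D.1 Proof of Theorem 3

Write $\mathbf q=(q,\dots,q)$. Take any sequence of discount factors tending to one, equilibria of the stated kind, and starts of pricing stages with a given nonempty free set $S$. Let $\sigma$ be a limit point of the discounted distributions of subsequent level profiles.

We prove by induction on $|S|$ that $\sigma$ is the point mass at $\mathbf q$. Since the sequence is arbitrary, convergence is uniform. This suffices, because the first review leaves someone free.

First,
$$E_\sigma u_i\ge u_i(\mathbf q)\qquad(i\in S). \tag{D.1}$$
A sole free seller can secure this by posting $q$ forever, with at most one exceptional period in case (c). If $|S|\ge2$, seller $i$ can adopt when next drawn unless someone else adopts first. The free set then shrinks by one within $n$ periods in expectation, and the induction hypothesis applies.

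**Case (a).** Let $s_i$ be seller $i$'s share and $s_0$ the outside share. Then $s_i/s_0=A_ie^{-\ell_i/\mu}$ for constants $A_i>0$. Define $\bar\ell$ by
$$E_\sigma s_i/E_\sigma s_0=A_ie^{-\bar\ell_i/\mu}.$$
The shares at $\bar\ell$ are the expected shares. Each $e^{-\bar\ell_i/\mu}$ is the $s_0$-weighted mean of $e^{-\ell_i/\mu}$, so $\bar\ell_i$ lies in the interval spanned by the levels. Sellers outside $S$ always have the lowest level, so the largest coordinate of $\bar\ell$ is attained in $S$.

Profit can be written as
$$u_i=(p_i^0-c_i+\mu\ln A_i)\,s_i-\mu\,s_i\ln(s_i/s_0).$$
The log-sum inequality gives $E_\sigma u_i\le u_i(\bar\ell)$, with equality only if $\ell_i$ is constant under $\sigma$. For a seller $i\in S$ with the largest $\bar\ell_i$,
$$u_i(\mathbf q)\le E_\sigma u_i\le u_i(\bar\ell)\le u_i(\bar\ell_i,\dots,\bar\ell_i)\le u_i(\mathbf q).$$
All these are equalities. Agreement gives $\bar\ell_i=q$, and strict monotonicity in rivals' levels gives $\bar\ell=\mathbf q$.

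By (D.1), the log-sum inequality is now tight for every member of $S$, so their levels equal $q$ almost surely. Any other seller has $\ell_j\le q$ almost surely and $\bar\ell_j=q$, so $\ell_j=q$ as well.

**Case (b).** If $|S|=1$, all sellers always share a level, and (D.1) and agreement suffice.

Otherwise, pass to a subsequence on which the profile $\ell$ played at $S$ is fixed. By induction, $\sigma$ is supported on $\ell$ and $\mathbf q$. Some $i\in S$ has the highest level in $\ell$, and
$$u_i(\ell)\le u_i(\ell_i,\dots,\ell_i)\le u_i(\mathbf q).$$
If $\ell\ne\mathbf q$, one inequality is strict, and (D.1) forces $\sigma(\ell)=0$.

**Case (c).** Let $i\in S$ and $j\notin S$. While $i$ is free, $p_j^t\le p_i^{t-1}$. After it adopts, $p_j^t=p_i^t$. So for every threshold $y$, the discounted frequency of $p_j>y$ exceeds that of $p_i>y$ by at most $1-\delta$. Under $\sigma$, therefore, $p_i$ stochastically dominates $p_j$. All sellers outside $S$ have the same price distribution.

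Let $\sigma'$ have the same marginals as $\sigma$, with each price generated by applying its quantile function to one common uniform variable. By the rearrangement inequality, this coupling maximizes every $E[p_ip_j]$. Profits are sums of single-price terms and positive multiples of such products, so (D.1) also holds under $\sigma'$.

Under $\sigma'$, sellers outside $S$ always have the lowest price. By (A.2),
$$1\le E_{\sigma'}\Big[\tfrac1{|S|}\sum_{i\in S}u_i\Big]\le E_{\sigma'}\bar u\le1.$$
The equality in (A.1) shows that $\mathbf q$ is the unique maximizer of $\bar u$. Hence $\sigma'$ is the point mass at $\mathbf q$. So is $\sigma$, which has the same marginals. ∎

### D.2 Proof of Proposition 1

In both markets the lowest price earns the most, so a matcher earns at least as much as any seller in every period.

For $1\le k<n$, let $m_k$ be the infimum of a matcher's payoff at starts of pricing stages with $k$ free sellers and $n-k$ matchers. Put $m_0=1$. From such a history, a free seller is next drawn after $T$ periods, with $E[T]\le n$. That seller can secure $m_{k-1}$, by adopting the matching rule if $k\ge2$ and by posting $p^M$ forever if $k=1$.

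Whatever it does in equilibrium, the existing matchers earn at least as much from then on. By Jensen's inequality, $m_k\ge E[\delta^T]\,m_{k-1}\ge\delta^nm_{k-1}$. The seller drawn first can therefore secure $m_{n-1}\ge\delta^{n(n-1)}$. ∎
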